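\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}

\title{\bf Sharp Time Regularity of the Value Function for Infinite
Dimensional Stochastic Control Systems with Symmetric Jumps}
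\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and L\"u showed that the value function of a controlled stochastic
evolution equation with Lipschitz data, an analytic semigroup and Brownian
noise is Lipschitz in time away from the terminal time. We determine how much
symmetric jump noise this theorem tolerates. Fix a symmetric L\'evy measure
$\nu$ on the unit ball, and consider, in the weak formulation, the systems
whose jump coefficient is odd in the mark. We find the worst modulus of
continuity in time of their value functions, up to a constant. All of these
functions are Lipschitz away from the terminal time if and only if
$\int_0^1\nu(|z|>r)^{3/4}dr<\infty$. For a truncated $\alpha$-stable measure
the threshold is thus $\alpha=4/3$, and above it the optimal H\"older exponent
is $2/\alpha-1/2$. The lower bound is attained at all scales by a single system
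on $\ell^2$ with zero generator. The same exponent is optimal for a suitable
real-valued L\'evy process entering the equation linearly.
\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification}. 93E20, 60H15, 60G51.

\medskip

\noindent{\bf Key Words:} Optimal control, value function, stochastic evolution
equations, L\'evy noise, change of time, sharp modulus of continuity

\section{Introduction}

Let us fix the notation first. Throughout, $T>0$, the spaces $H$, $\wt H$ and
$K$ are real separable Hilbert spaces, and $U$ is a separable metric space. The
space of Hilbert--Schmidt operators from $\wt H$ to $H$ is $\mathcal L_2^0$.
All norms are written $|\cdot|$. The operator $A$ generates an analytic
$C_0$-semigroup $\{S(t)\}_{t\ge0}$ on $H$.

Put $Z=\{z\in K:0<|z|\le1\}$. Let $\nu$ be a Borel measure on $Z$ which is
\emph{symmetric}, that is, invariant under $z\mapsto-z$, and which satisfies
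$\int_Z|z|^2\nu(dz)<\infty$. For $k\in\N_0=\{0,1,\dots\}$, set
$$
r_k=2^{-k},\qquad Z_k=\{z\in Z:r_k/2<|z|\le r_k\},\qquad N_k=\nu(Z_k).
$$
Then $\sum_kr_k^2N_k<\infty$. Our results are expressed through the function
\begin{equation}\label{omega}
\omega_\nu(\e)=\e+\e\sum_{k:\,N_k\le\e^{-2}}r_kN_k^{3/4}
+\Big(\e\sum_{k:\,N_k>\e^{-2}}r_k^2N_k\Big)^{1/2},\qquad\e>0.
\end{equation}

We pose the control problem in the weak formulation. For $t\in[0,T)$, an
\emph{admissible control} consists of a probability space
$(\Omega,\mathcal F,\PP)$ with a filtration
$\mathbf F=\{\mathcal F_s\}_{t\le s\le T}$ satisfying the usual conditions, a
cylindrical $\mathbf F$-Brownian motion $W$ on $\wt H$, an $\mathbf F$-Poisson
random measure $\Pi$ on $(t,T]\times Z$ with compensator $ds\,\nu(dz)$, and a
predictable $U$-valued process $u(\cdot)$. We abbreviate this as
$u(\cdot)\in\cU_\nu[t,T]$. A tilde over a random measure means that its
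compensator has been subtracted. The control system is
\begin{equation}\label{system}
\begin{cases}
dX(s)=\big(AX(s)+a(s,X(s),u(s))\big)ds+b(s,X(s),u(s))dW(s)\\[1mm]
\hspace{18mm}\displaystyle+\int_Zc(s,X(s),u(s),z)\,\wt\Pi(ds,dz),
\qquad s\in(t,T],\\[1mm]
X(t)=\eta\in H,
\end{cases}
\end{equation}
and the cost functional is
\begin{equation}\label{cost}
\mathcal J(t,\eta;u(\cdot))=\E F,\qquad
F=\int_t^Tf(s,X(s),u(s))ds+h(X(T)).
\end{equation}
The maps $a,b,c,f,h$ are Borel measurable, with values in $H$,
$\mathcal L_2^0$, $H$, $\R$, $\R$, respectively. The following conditions are
understood to hold for all values of the arguments.

\smallskip

{\bf (S1)} {\it For $\varphi=a,b,f$, one has $|\varphi(t,0,u)|\le C$ and
$$
|\varphi(t_1,\eta_1,u)-\varphi(t_2,\eta_2,u)|
\le C\big(|t_1-t_2|+|\eta_1-\eta_2|\big).
$$
The function $h$ is Lipschitz on $H$.}

\smallskip

{\bf (S2)} {\it One has $|c(t,0,u,z)|\le C|z|$ and
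$$
|c(t_1,\eta_1,u,z)-c(t_2,\eta_2,u,z)|
\le C|z|\big(|t_1-t_2|+|\eta_1-\eta_2|\big).
$$}

{\bf (S3)} {\it The jump coefficient is odd in the mark:
$c(t,\eta,u,-z)=-c(t,\eta,u,z)$.}

\smallskip

Condition (S3) holds whenever the jump term has the form $B(s,X(s),u(s))dL(s)$,
where $L$ is the symmetric L\'evy process $\int\!\int_Zz\,\wt\Pi$. A mild
solution of \eqref{system} is a predictable process with
$\sup_s\E|X(s)|^2<\infty$ which satisfies the variation of constants formula
almost surely for each $s$. Under (S1)--(S2), the usual contraction argument
gives a unique mild solution.

\smallskip

{\bf Problem} $\boldsymbol{(S^\nu_{t\eta})}$. Minimize
$\mathcal J(t,\eta;u(\cdot))$ over $\cU_\nu[t,T]$.

\smallskip

The value function of this problem is
$$
V_\nu(t,\eta)=\inf_{u(\cdot)\in\cU_\nu[t,T]}\mathcal J(t,\eta;u(\cdot)).
$$

For systems without jumps, Buckdahn, Cannarsa and Quincampoix \cite{BCQ} proved
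in finite dimensions that the value function is Lipschitz in time on
$[0,T-\delta]$ for every $\delta>0$, with no nondegeneracy assumption. Chen and
L\"u \cite[Theorem 1.2]{CL} extended this to Hilbert spaces and analytic
semigroups, because time regularity is a hypothesis of their verification
theorem. A hypothesis of the same kind appears in \cite{SW}. The proofs in
\cite{BCQ,CL} map one time interval linearly onto another and use Brownian
scaling to restore the law of the noise. For regularity in the state variable
in infinite dimensions, see \cite{dFSW} for Brownian noise and \cite{BGPZ} for
additive stable noise.

In the presence of jumps, the same change of time replaces $\nu$ by
$\kappa\nu$, with $\kappa$ close to $1$. For a finite L\'evy measure this can
be undone by a change of probability. In this way, through Kulik's
transformation, Jing \cite{Jing} obtained the Lipschitz property in finite
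dimensions; see also Feleqi \cite{Fel} on joint semiconcavity. When
$\nu(Z)=\infty$, the Poisson laws with intensities $\nu$ and $\kappa\nu$ are
mutually singular, so this argument is unavailable. Continuous dependence
estimates of the type in \cite{JK} give an error of order $|\kappa-1|^{1/2}$.
We know of no earlier result which decides for which infinite $\nu$ the
Lipschitz property survives. The next two theorems answer this question under
(S1)--(S3).

\begin{theorem}\label{th-upper}
Let {\rm(S1)--(S3)} hold, and let $A$ generate an analytic semigroup. For each
$\delta\in(0,T)$ there is $C_\delta>0$ such that
$$
|V_\nu(t_1,\eta)-V_\nu(t_0,\eta)|\le C_\delta(1+|\eta|)\,\omega_\nu(t_0-t_1),
\qquad0\le t_1<t_0\le T-\delta,\quad\eta\in H.
$$
\end{theorem}

\begin{theorem}\label{th-lower}
For every $\nu$ as above there is a control problem satisfying
{\rm(S1)--(S3)}, with $H=\ell^2$, $T=2$, $A=0$, $a=0$, $b=0$, $f=-1$ and
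$c=c(u,z)$, such that
$$
V_\nu(1,0)-V_\nu(1-\e,0)\ge\frac1{88}\,\omega_\nu(\e),\qquad0<\e\le1.
$$
In this problem $|c(u,z)|\le2|z|$, and the Lipschitz constant of $h$ is bounded
by an absolute constant.
\end{theorem}

\begin{corollary}\label{cor}
{\rm(i)} The function $V_\nu(\cdot,\eta)$ is locally Lipschitz on $[0,T)$, for
all choices of $T,H,U,\eta$, of the analytic semigroup and of data satisfying
{\rm(S1)--(S3)}, if and only if
\begin{equation}\label{test}
\int_0^1\nu(|z|>r)^{3/4}\,dr<\infty.
\end{equation}
{\rm(ii)} Suppose that $\nu(|z|>r)\le Cr^{-\alpha}$ for some $\alpha\in(0,2)$.
Then, as $\e\to0$,
$$
\omega_\nu(\e)=
\begin{cases}
O(\e),&\alpha<4/3,\\
O\big(\e\log(1/\e)\big),&\alpha=4/3,\\
O\big(\e^{2/\alpha-1/2}\big),&\alpha>4/3.
\end{cases}
$$
These orders are exact if $N_k\asymp2^{\alpha k}$, for instance if $K=\R$ and
$\nu(dz)=|z|^{-1-\alpha}dz$ on $Z$.
\end{corollary}

\begin{remark}
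Here is an informal explanation of the power $3/4$. Suppose that jumps of size
$r$ occur at rate $N$. Their number fluctuates by about $N^{1/2}$, so
lengthening the horizon by $\e$ changes its law by about $\e N^{1/2}$ in total
variation. On an event of this probability one has to insert or remove about
$N^{1/2}$ jumps. By symmetry, this moves the state by only $rN^{1/4}$. The
resulting cost is $\e rN^{3/4}$. The main point in Theorem \ref{th-upper} is
to carry out the correction without letting the control anticipate the noise.
\end{remark}

The coefficient in Theorem \ref{th-lower} is nonlinear in $z$. The threshold
$4/3$ and the H\"older exponent remain optimal within the smaller class of
systems driven linearly by a real-valued L\'evy process.

\begin{theorem}\label{th-scalar}
Let $4/3<\alpha<2$. There are a real-valued symmetric L\'evy process $L$, whose
L\'evy measure is carried by $[-1,1]$ and satisfies
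$\nu(|z|>r)\le Cr^{-\alpha}$, a compact set $U\subset\ell^2$, and a Lipschitz
function $h$ on $\ell^2$ with the following property. For the system
$dX=u\,dL$ and the cost $\E h(X(2))$, the function $V_\nu(\cdot,0)$ is H\"older
continuous near $t=1$ with exponent $2/\alpha-1/2$, and with no larger
exponent.
\end{theorem}

Condition \eqref{test} allows noises of infinite variation. For these, (S3)
cannot be omitted.

\begin{proposition}\label{prop-odd}
If $\int_Z|z|\nu(dz)=\infty$, there is a problem satisfying {\rm(S1)--(S2)},
with $H=\ell^2$, $T=2$ and $A=0$, for which $V_\nu(\cdot,0)$ is not Lipschitz
near $t=1$.
\end{proposition}

\begin{remark}
Sharpness refers to the whole class of systems. We do not claim that
\eqref{test} is necessary when $H$ is finite dimensional, when $A$ is
prescribed (say, as the Dirichlet Laplacian), or when $\nu$ is prescribed and
$c$ is required to be linear in $z$.
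\end{remark}

Theorem \ref{th-upper} is proved in Section \ref{sec-upper}. Section
\ref{sec-lower} contains the proofs of Theorem \ref{th-lower}, Corollary
\ref{cor} and Proposition \ref{prop-odd}. The example of Theorem
\ref{th-scalar} is built in Section \ref{sec-example}.

\section{Time regularity of the value function}\label{sec-upper}

In this section (S1)--(S3) are in force. Let $\cM$ be the set of symmetric
measures $\mu\le2\nu$ on $Z$. For $\mu\in\cM$, define $\cU_\mu[t,T]$ and
$V_\mu$ with $\mu$ in place of $\nu$. Constants $C$ may depend on $T$, the
semigroup, the constants in (S1)--(S2), $h(0)$ and $\int_Z|z|^2\nu(dz)$.
Constants $C_\delta$ may also depend on $\delta$. They never depend on
$t,\eta,k,\mu$ or the control.

We recall the Bichteler--Jacod inequality (\cite[Lemma 3.1]{MPR}). If $\Pi$ is
Poisson with compensator $ds\,\mu(dz)$, if $\psi$ is predictable with values in
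a Hilbert space, and if $p\ge2$, then
\begin{equation}\label{BJ}
\E\Big|\int_t^T\!\!\int_Z\psi\,\wt\Pi(ds,dz)\Big|^p
\le C_{p,T}\,\E\int_t^T\Big[\int_Z|\psi|^pd\mu
+\Big(\int_Z|\psi|^2d\mu\Big)^{p/2}\Big]ds.
\end{equation}
Apply this with $p=4$ to the stochastic convolution at a fixed time. Since
$|z|^4\le|z|^2$, the contraction argument also works with fourth moments, and
Gronwall's inequality gives, for $\mu\in\cM$ and $u(\cdot)\in\cU_\mu[t,T]$,
\begin{equation}\label{moment}
\sup_{t\le s\le T}\E|X(s)|^4\le C(1+|\eta|)^4,\qquad
|V_\mu(t,\eta)|\le C(1+|\eta|).
\end{equation}

\subsection{Change of time}

The first lemma is the argument of \cite{BCQ} and \cite[Section 3]{CL}, with
the jump term carried along.

\begin{lemma}\label{lm-time}
Let $0\le t_1<t_0\le T-\delta$ and $\e=t_0-t_1\le\delta$. Put
$\kappa=(T-t_1)/(T-t_0)$. Then $0<\kappa-1\le\e/\delta\le1$, and
$$
|V_\nu(t_1,\eta)-V_{\kappa\nu}(t_0,\eta)|\le C_\delta(1+|\eta|)\e.
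$$
\end{lemma}

\begin{proof}
The bound on $\kappa$ is immediate. The map $\tau(s)=t_1+\kappa(s-t_0)$ sends
$[t_0,T]$ onto $[t_1,T]$, and $|\tau(s)-s|\le\e$. Given
$u(\cdot)\in\cU_\nu[t_1,T]$, take the filtration $\{\mathcal F_{\tau(s)}\}$,
put $W^*=\kappa^{-1/2}W\circ\tau$ and $u^*=u\circ\tau$, and let $\Pi^*$ be the
image of $\Pi$ under $(s,z)\mapsto(\tau^{-1}(s),z)$. This is a one-to-one
correspondence between $\cU_\nu[t_1,T]$ and $\cU_{\kappa\nu}[t_0,T]$.

Let $X$ and $X^*$ be the corresponding states, both starting from $\eta$. The
process $Y=X\circ\tau$ satisfies
\begin{align*}
Y(s)={}&S(\kappa(s-t_0))\eta
+\int_{t_0}^s\kappa S(\kappa(s-r))a(\tau(r),Y(r),u^*(r))dr\\
&+\int_{t_0}^s\sqrt\kappa\,S(\kappa(s-r))b(\tau(r),Y(r),u^*(r))dW^*(r)\\
&+\int_{t_0}^s\!\int_ZS(\kappa(s-r))c(\tau(r),Y(r),u^*(r),z)\wt\Pi^*(dr,dz).
\end{align*}
Analyticity gives $|AS(r)|\le C/r$ for $0<r\le2T$ (see
\cite[Chapter 2]{Pazy}). Hence
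$$
|S(\kappa r)-S(r)|\le C\log\kappa\le C_\delta\e,\qquad0\le r\le T.
$$
Compare the formula for $Y$ with the one for $X^*$. The initial terms differ by
at most $C_\delta\e|\eta|$. The drift integrands, and likewise the diffusion
integrands, differ by at most
$$
C_\delta\e(1+|Y(r)|)+C|Y(r)-X^*(r)|.
$$
The jump integrands differ by at most $|z|$ times this quantity. By the It\^o
isometries, \eqref{moment} and Gronwall's inequality,
$$
\sup_s\E|Y(s)-X^*(s)|^2\le C_\delta\e^2(1+|\eta|)^2.
$$
Finally,
$$
\mathcal J(t_1,\eta;u(\cdot))
=\E\Big(\int_{t_0}^T\kappa f(\tau(s),Y(s),u^*(s))ds+h(Y(T))\Big).
$$
By (S1), this differs from $\mathcal J(t_0,\eta;u^*(\cdot))$ by at most
$C_\delta(1+|\eta|)\e$. Taking infima proves the lemma.
\end{proof}

\subsection{Change of the jump intensity}

Fix $(t,\eta)\in[0,T)\times H$. The next lemma is a probabilistic counterpart,
for random intensities, of the square root estimate in \cite{JK}.

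\begin{lemma}\label{lm-thin}
Let $\mu\in\cM$. Consider $(\Omega,\mathcal F,\mathbf F,\PP,W,\Pi,u)$ as in the
definition of an admissible control, except that $\Pi$ is an integer-valued
random measure with compensator $\theta(s,z)ds\,\mu(dz)$, where $\theta$ is
predictable, positive and bounded. Let $X$ be the mild solution of
\eqref{system}, and let $F$ be given by \eqref{cost}. Then
$$
\E F\ge V_\mu(t,\eta)-C\Big(\E\int_t^T\!\!\int_Z|\theta(s,z)-1|\,|z|^2
\big(1+|X(s)|^2\big)\mu(dz)ds\Big)^{1/2},
$$
where $C$ does not depend on $\theta$.
\end{lemma}

\begin{proof}
Extend the probability space as follows. Attach independent uniform random
variables to the atoms of $\Pi$. Add an independent Poisson random measure with
intensity $ds\,\mu(dz)$, whose atoms carry independent uniform variables too.
Enlarge the filtration so that each atom and its variable are revealed at the
time of the atom.

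Using these variables, select each atom $(s,z)$ of $\Pi$ with probability
$(1-1/\theta(s,z))^+$, and call the resulting measure $\Pi^-$. Select each atom
of the auxiliary measure with probability $(1-\theta(s,z))^+$, and call the
result $\Pi^+$. The compensators of $\Pi^-$ and $\Pi^+$ are
$(\theta-1)^+ds\,\mu(dz)$ and $(1-\theta)^+ds\,\mu(dz)$. Thus
$$
\Pi'=\Pi-\Pi^-+\Pi^+
$$
is an integer-valued random measure with the deterministic compensator
$ds\,\mu(dz)$. Such a measure is Poisson with respect to the filtration
(\cite[Theorem II.4.8]{JS}). Also, $W$ is still a Brownian motion. Therefore
$(W,\Pi',u)$ defines an element of $\cU_\mu[t,T]$. Denote its state and its
random cost by $X'$ and $F'$, so that $\E F'\ge V_\mu(t,\eta)$.

Omitting the arguments $r,u(r),z$ of $c$, we can write the jump part of
$X'(s)-X(s)$ as
$$
\int_t^s\!\!\int_ZS(s-r)\big[c(X'(r))-c(X(r))\big]\wt\Pi'(dr,dz)
+\int_t^s\!\!\int_ZS(s-r)c(X(r))\big(\wt\Pi^+-\wt\Pi^-\big)(dr,dz).
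$$
Let $I$ be the expectation under the square root in the statement. The It\^o
isometries and (S1)--(S2) yield
$$
\E|X'(s)-X(s)|^2\le C\int_t^s\E|X'(r)-X(r)|^2dr+CI.
$$
By Gronwall's inequality and (S1), we obtain $|\E F'-\E F|\le C\sqrt I$.
\end{proof}

Condition (S3) enters only through the following observation.

\begin{lemma}\label{lm-same}
Let $\mu\in\cM$, and let $u(\cdot)\in\cU_\mu[t,T]$ have state $X$. Let $\QQ$ be
a probability equivalent to $\PP$, with $d\QQ/d\PP\in L^2(\PP)$. Suppose that,
under $\QQ$, the process $W$ is still a cylindrical Brownian motion, and the
compensator of $\Pi$ is unchanged outside $Z_k$ and is multiplied on $Z_k$ by a
bounded positive predictable process $\theta(s)$. Then $X$ is also the mild
solution of \eqref{system} under $\QQ$, with $\Pi$ compensated under $\QQ$.
\end{lemma}

\begin{proof}
The integrals with respect to $W$, and with respect to $\wt\Pi$ over
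$Z\setminus Z_k$, are the same under both measures. Since $\mu$ is finite and
symmetric on $Z_k$, (S3) gives
$$
\int_{Z_k}c(s,X(s),u(s),z)\mu(dz)=0.
$$
Hence, under either measure, the compensated integral over $Z_k$ is the
pathwise sum over the atoms of $\Pi$. Finally, $\sup_s\E_\QQ|X(s)|^2<\infty$ by
\eqref{moment} and the Cauchy--Schwarz inequality.
\end{proof}

We now come to the key estimate. It says that conditioning on the number of
jumps in $Z_k$ cannot bring the cost of any control far below the value. Write
$$
n(s)=\Pi\big((t,s]\times Z_k\big).
$$

\begin{lemma}\label{lm-key}
Let $\mu\in\cM$, $u(\cdot)\in\cU_\mu[t,T]$ and $N=\mu(Z_k)$. If
$\xi=\varphi(n(T))$ with $\varphi:\N_0\to[0,\infty)$ bounded, then
$$
\E\big[\xi\big(F-V_\mu(t,\eta)\big)\big]
\ge-C(1+|\eta|)\,r_kN^{1/4}\,(\E\xi)^{1/2}(\Var\xi)^{1/4}.
$$
\end{lemma}

\begin{proof}
Adding a small constant to $\varphi$ and letting it tend to zero, we may assume
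that $\inf\varphi>0$. Both sides are homogeneous of degree one in $\xi$, so we
may also assume that $\E\xi=1$. Put
$$
G(s,m)=\E\varphi\big(m+n(T)-n(s)\big),\qquad
\theta(s)=\frac{G(s,n(s-)+1)}{G(s,n(s-))}.
$$
The process $\theta$ is predictable, positive and bounded. We have
$\partial_sG(s,m)=-N[G(s,m+1)-G(s,m)]$. Thus the martingale
$M(s)=\E(\xi\,|\,\mathcal F_s)=G(s,n(s))$ satisfies
$$
dM(s)=M(s-)(\theta(s)-1)\big(dn(s)-Nds\big),\qquad M(t)=1.
$$
In particular,
\begin{equation}\label{var}
\Var\xi=N\,\E\int_t^TM(s)^2(\theta(s)-1)^2ds.
\end{equation}
Let $d\QQ=\xi\,d\PP$. By Girsanov's theorem
(\cite[Theorems III.3.11 and III.3.17]{JS}), $\QQ$ and $\theta$ satisfy the
hypotheses of Lemma \ref{lm-same}. We may therefore apply Lemma \ref{lm-thin}
under $\QQ$ to the same $X$ and $F$. It gives
$$
\E(\xi F)\ge V_\mu(t,\eta)-C\sqrt I,\qquad
I=r_k^2N\,\E\int_t^TM(s)|\theta(s)-1|\big(1+|X(s)|^2\big)ds.
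$$
The last expectation is taken under $\PP$. By the Cauchy--Schwarz inequality,
\eqref{var} and \eqref{moment},
$$
I\le C(1+|\eta|)^2r_k^2N^{1/2}(\Var\xi)^{1/2},
$$
and the assertion follows.
\end{proof}

We apply Lemma \ref{lm-key} to the level sets of a Girsanov density. Applying
it to the density itself would lose a square root.

\begin{proposition}\label{prop-shell}
Let $\mu_0,\mu_1\in\cM$ coincide outside $Z_k$, and let
$\mu_0=(1+\gamma)\mu_1$ on $Z_k$, where $-1/2\le\gamma\le1$ and
$\gamma^2N_k\le\delta^{-2}$. Then
$$
V_{\mu_0}(t,\eta)\ge V_{\mu_1}(t,\eta)
-C_\delta(1+|\eta|)\,|\gamma|\,r_k\big(1+N_k^{3/4}\big).
$$
\end{proposition}

\begin{proof}
There are two steps.

{\bf Step 1}. Take $u(\cdot)\in\cU_{\mu_0}[t,T]$, with underlying probability
$\PP_0$. Put $N=\mu_1(Z_k)\le2N_k$ and
$$
\cE(s)=(1+\gamma)^{n(s)}e^{-\gamma N(s-t)},\qquad
d\PP_1=\cE(T)^{-1}d\PP_0.
$$
By Girsanov's theorem, $(W,\Pi,u)$ defines an element of $\cU_{\mu_1}[t,T]$
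under $\PP_1$. By Lemma \ref{lm-same}, the random cost $F$ is the same under
$\PP_0$ and $\PP_1$. Denote the two expectations by $\E_0$ and $\E_1$.

We have $d\cE(s)=\gamma\cE(s-)(dn(s)-Nds)$, and
$$
\E_1\cE(s)^6=\exp\big\{N(s-t)\big[(1+\gamma)^6-1-6\gamma\big]\big\}
\le e^{57TN\gamma^2}\le C_\delta.
$$
Hence \eqref{BJ} with $p=6$ yields
\begin{equation}\label{rho}
\varrho:=\big(\E_1|\cE(T)-1|^6\big)^{1/6}\le C_\delta|\gamma|(1+N)^{1/2}.
\end{equation}

{\bf Step 2}. For $y>0$, let $\xi_y$ be the indicator of $\{\cE(T)>y\}$, which
is a function of $n(T)$. Put $\beta_y=\E_1\xi_y$. Then
$$
\beta_y(1-\beta_y)\le\PP_1\big(|\cE(T)-1|\ge|y-1|\big)
\le\min\big\{1,\varrho^6|y-1|^{-6}\big\}.
$$
Therefore
$$
\int_0^\infty\beta_y^{1/2}\big[\beta_y(1-\beta_y)\big]^{1/4}dy
\le\int_\R\min\big\{1,(\varrho/|x|)^{3/2}\big\}dx=6\varrho.
$$
Since $\cE(T)=\int_0^\infty\xi_y\,dy$, Fubini's theorem and Lemma \ref{lm-key}
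under $\PP_1$ give
$$
\E_0F-V_{\mu_1}(t,\eta)
=\int_0^\infty\E_1\big[\xi_y\big(F-V_{\mu_1}(t,\eta)\big)\big]dy
\ge-C(1+|\eta|)\,r_kN^{1/4}\varrho.
$$
Insert \eqref{rho} and take the infimum over $\cU_{\mu_0}[t,T]$.
\end{proof}

\subsection{Proof of Theorem \ref{th-upper}}

Put $\e=t_0-t_1$. If $\e>\delta$, the estimate follows from \eqref{moment},
because $\omega_\nu(\e)\ge\e$. Suppose that $\e\le\delta$, and let $\kappa$ be
as in Lemma \ref{lm-time}. For $m\in\N$, put
$$
I_m=\{k\le m:N_k\le\e^{-2}\}.
$$
Let $\mu^m$ equal $\kappa\nu$ on $\bigcup_{k\in I_m}Z_k$ and $\nu$ elsewhere.

Pass from $\nu$ to $\mu^m$ by changing the measure on one set $Z_k$ at a time.
All intermediate measures belong to $\cM$. At each step, Proposition
\ref{prop-shell} applies in both directions, with $\gamma=\kappa-1$ and with
$\gamma=\kappa^{-1}-1$, since $|\gamma|\le\e/\delta$ in both cases. Thus
$$
|V_\nu(t_0,\eta)-V_{\mu^m}(t_0,\eta)|
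\le C_\delta(1+|\eta|)\,\e\sum_{k\in I_m}r_k\big(1+N_k^{3/4}\big).
$$
Each of the measures $\mu^m$ and $\kappa\nu$ has a density $\theta$ with
respect to the other. This density equals $1$ on $\bigcup_{k\in I_m}Z_k$ and
satisfies $|\theta-1|\le\e/\delta$ elsewhere. By Lemma \ref{lm-thin} and
\eqref{moment},
$$
|V_{\mu^m}(t_0,\eta)-V_{\kappa\nu}(t_0,\eta)|
\le C_\delta(1+|\eta|)\Big(\e\sum_{k\notin I_m}r_k^2N_k\Big)^{1/2}.
$$
Add these two estimates and let $m\to\infty$. Since $\sum_kr_k=2$ and
$\sum_kr_k^2N_k<\infty$, we obtain
$$
|V_\nu(t_0,\eta)-V_{\kappa\nu}(t_0,\eta)|\le C_\delta(1+|\eta|)\,\omega_\nu(\e).
$$
Together with Lemma \ref{lm-time}, this proves the theorem. \qed

\section{Optimality of the modulus of continuity}\label{sec-lower}

In the example below, the controller can store each jump in a new coordinate.
Changing the number of stored jumps of size $r$ by $m$ then requires a
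displacement of at least $r\sqrt m$. This allows a Lipschitz terminal cost to
be very sensitive to the number of jumps, and hence to the length of the
horizon.

\subsection{An auxiliary estimate}

Let $n_k(\cdot)$, $k\in\N_0$, be independent Poisson processes with rates
$N_k$, and write $\mathbf n(s)=(n_k(s))_k$. Put $g(x)=\max\{-4,\min\{x,4\}\}$.
Consider a nonempty set $J\subset\N_0$ and a number $w>0$ such that
\begin{equation}\label{pair}
N_k\ge1\quad\text{for all }k\in J,\qquad\sum_{k\in J}r_k^4N_k\le w^4.
\end{equation}
For sequences $\mathbf m=(m_k)$ in $\N_0$ with $\sum_kr_k^2m_k<\infty$, define
$$
\phi_{J,w}(\mathbf m)=w\,g\Big(w^{-2}\sum_{k\in J}r_k^2(m_k-N_k)\Big).
$$
Set also
$$
q_J=\sum_{k\in J}r_k^2N_k,\qquad
\Delta_{J,w}(\e)=\E\phi_{J,w}(\mathbf n(1+\e))-\E\phi_{J,w}(\mathbf n(1)).
$$
The function $\phi_{J,w}$ is nondecreasing in each variable. Hence
$\Delta_{J,w}$ is nonnegative and nondecreasing.

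\begin{lemma}\label{lm-block}
Under \eqref{pair}, we have
$\Delta_{J,w}(\e)\ge\frac12\min\{w,\e q_J/w\}$ for $0<\e\le1$.
\end{lemma}

\begin{proof}
By monotonicity we may assume that $\e q_J\le w^2$. Let
$R(s)=\sum_{k\in J}r_k^2n_k(s)$. For $1\le s\le1+\e$,
$$
|\E R(s)-q_J|\le w^2,\qquad\Var R(s)\le2w^4.
$$
By Chebyshev's inequality, the event $\{|R(s)-q_J|\le3w^2\}$ has probability at
least $1/2$. Condition \eqref{pair} gives $r_k\le w$ for $k\in J$. So on this
event, one more jump of $n_k$ raises $\phi_{J,w}(\mathbf n(s))$ by exactly
$r_k^2/w$. The increment of a nondecreasing process is at least the sum of its
jumps. The compensation formula therefore gives
$$
\Delta_{J,w}(\e)\ge\int_1^{1+\e}\frac12\sum_{k\in J}N_k\frac{r_k^2}w\,ds
=\frac{\e q_J}{2w},
$$
as required.
\end{proof}

We shall also use the elementary equivalence, valid when $N_k>0$,
\begin{equation}\label{switch}
r_k(\e N_k)^{1/2}\le\e r_kN_k^{3/4}\quad\Longleftrightarrow\quad N_k\ge\e^{-2}.
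\end{equation}
It implies
\begin{equation}\label{doubling}
\omega_\nu(\e')\le\frac{\e'}{\e}\,\omega_\nu(\e),\qquad0<\e\le\e'.
\end{equation}
Indeed, in the last term of $\omega_\nu(\e')$, separate the indices with
$(\e')^{-2}<N_k\le\e^{-2}$ by subadditivity of the square root, and apply
\eqref{switch} to them with $\e'$ in place of $\e$.

\subsection{Proof of Theorem \ref{th-lower} and its consequences}

\begin{proof}[Proof of Theorem \ref{th-lower}]
The proof has four steps.

{\bf Step 1}. We define the system. Let $H=\ell^2(\N_0\times\N)$, with basis
$\{e_{k,j}\}$, and let $U=\N^{\N_0}$ with a product metric. For $z\in Z$, let
$\chi(z)\in\{-1,1\}$ be the sign of the first nonzero coordinate of $z$ in a
fixed orthonormal basis of $K$. Put
$$
c(u,z)=\chi(z)\,r_k\,e_{k,u_k},\qquad z\in Z_k,\quad u=(u_k)_k\in U.
$$
Then $c$ is odd in $z$ and $|c(u,z)|\le2|z|$. Take $T=2$, $A=0$, $a=0$, $b=0$
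and $f=-1$.

Let $\Lambda=\{x\in H:x_{k,j}\in r_k\ZZ\text{ for all }k,j\}$. For
$x\in\Lambda$, let $m_k(x)$ be the number of indices $j$ with $x_{k,j}\ne0$,
and write $\mathbf m(x)=(m_k(x))_k$. If $x,y\in\Lambda$ and exactly one of
$x_{k,j}$, $y_{k,j}$ vanishes, then $|x_{k,j}-y_{k,j}|\ge r_k$. Hence
\begin{equation}\label{count}
\sum_kr_k^2|m_k(x)-m_k(y)|\le|x-y|^2,\qquad x,y\in\Lambda.
\end{equation}
Start the system from $X(t)=0$. As $c$ is odd, the compensator contributes
nothing on each $Z_k$. Thus, for every control, almost surely
\begin{equation}\label{record}
X(2)\in\Lambda,\qquad m_k(X(2))\le\Pi\big((t,2]\times Z_k\big)
\quad\text{for all }k.
\end{equation}
The predictable control $u_k(s)=1+\Pi((t,s)\times Z_k)$ gives equality for all
$k$ simultaneously.

{\bf Step 2}. We choose a list $\cP$ of pairs $(J,w)$ satisfying \eqref{pair}.
It has two parts.

For the first part, put $w_k=r_kN_k^{1/4}$, and note that $w_k\to0$. For
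$i\in\ZZ$, the set
$$
D_i=\{k:N_k\ge1,\ 2^{-i-1}<w_k\le2^{-i}\}
$$
is finite. Whenever it is nonempty, let $k(i)$ be its largest element, and put
$(\{k(i)\},w_{k(i)})$ in $\cP$.

For the second part, let $\e_j=4^{-j}$ and $J_j=\{k:N_k>\e_j^{-2}\}$ for
$j\in\N_0$. Whenever $J_j$ is nonempty, put $(J_j,\bar w_j)$ in $\cP$, where
$\bar w_j=(\e_jq_{J_j})^{1/2}$. Condition \eqref{pair} holds because
$$
\sum_{k\in J_j}r_k^4N_k\le\e_j^2\sum_{k\in J_j}r_k^4N_k^2\le\e_j^2q_{J_j}^2.
$$
Since $J_{j+1}\subset J_j$, we have $\bar w_{j+1}\le\bar w_j/2$.

Thus the numbers $w$ occurring in $\cP$ are bounded, and each interval
$(2^{-i-1},2^{-i}]$ contains at most two of them, counted with multiplicity.

{\bf Step 3}. We define the terminal cost and compute the value. By Step 2, the
series $\Phi=\sum_{(J,w)\in\cP}\phi_{J,w}$ converges uniformly. Put
$h(x)=-\Phi(\mathbf m(x))$ for $x\in\Lambda$. If $x,y\in\Lambda$ and
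$d=|x-y|>0$, then \eqref{count} and Step 2 give
$$
|h(x)-h(y)|\le\sum_{(J,w)\in\cP}\min\Big\{8w,\frac{d^2}w\Big\}
\le8\sum_{w\le d}w+d^2\sum_{w>d}\frac1w\le C_0d,
$$
where $C_0$ is an absolute constant. Extend $h$ to $H$ with the same Lipschitz
constant by McShane's formula $h(x)=\inf_{y\in\Lambda}\{h(y)+C_0|x-y|\}$. Then
(S1)--(S3) hold.

Since $\Phi$ is nondecreasing in each variable, \eqref{record} and its case of
equality show that
$$
V_\nu(2-s,0)=-s-\E\Phi(\mathbf n(s)),\qquad0<s\le2.
$$
Consequently,
\begin{equation}\label{Gamma}
\Gamma(\e):=V_\nu(1,0)-V_\nu(1-\e,0)=\e+\sum_{(J,w)\in\cP}\Delta_{J,w}(\e).
\end{equation}
All terms on the right are nonnegative and nondecreasing in $\e$.

{\bf Step 4}. We compare \eqref{Gamma} with \eqref{omega}. Suppose first that
$\e=\e_j$. The indices with $N_k<1$ contribute at most $2\e$ to
$\omega_\nu(\e)$. The last term of $\omega_\nu(\e)$ is either zero or
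$\bar w_j$, and Lemma \ref{lm-block} gives
$\bar w_j\le2\Delta_{J_j,\bar w_j}(\e)$.

It remains to treat the indices with $1\le N_k\le\e^{-2}$. Fix $i$ such that
$D_i$ contains one of them, and let $l$ be the largest such index in $D_i$.
Since $N_k^{1/2}=4^kw_k^2$, we have
$$
N_k^{1/2}\le4^{1+k-k'}N_{k'}^{1/2},\qquad k,k'\in D_i.
$$
In particular $N_l\le N_{k(i)}$. Using $r_kN_k^{3/4}=w_kN_k^{1/2}$ and
$w_k\le2w_{k(i)}$ on $D_i$, we get
\begin{align*}
\e\sum_{k\in D_i,\ N_k\le\e^{-2}}r_kN_k^{3/4}
&\le2w_{k(i)}\cdot\frac{16}3\,\e N_l^{1/2}\\
&\le11\,w_{k(i)}\min\big\{1,\e N_{k(i)}^{1/2}\big\}
\le22\,\Delta_{\{k(i)\},w_{k(i)}}(\e).
\end{align*}
The last inequality is Lemma \ref{lm-block}, as $q_{\{k\}}=w_k^2N_k^{1/2}$.
Summing over $i$ yields $\omega_\nu(\e_j)\le22\,\Gamma(\e_j)$.

For a general $\e\in(0,1]$, choose $j$ with $\e_j\le\e\le4\e_j$. By
\eqref{doubling} and the monotonicity of $\Gamma$, we conclude that
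$\omega_\nu(\e)\le4\omega_\nu(\e_j)\le88\,\Gamma(\e)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Put $\Sigma=\sum_kr_kN_k^{3/4}$. We have
$\nu(|z|>r)^{3/4}\le\sum_{k:\,r_k>r}N_k^{3/4}$, and $\nu(|z|>r)\ge N_k$ for
$r_k/4<r\le r_k/2$. Hence the integral in \eqref{test} lies between $\Sigma/4$
and $\Sigma$. By \eqref{switch},
\begin{equation}\label{simple}
\omega_\nu(\e)\le\e+\sum_k\min\big\{\e r_kN_k^{3/4},\,r_k(\e N_k)^{1/2}\big\}.
\end{equation}
If $\Sigma<\infty$, then $\omega_\nu(\e)\le(1+\Sigma)\e$. If $\Sigma=\infty$,
then $\omega_\nu(\e)/\e\to\infty$ as $\e\to0$, by \eqref{omega} and monotone
convergence. So (i) follows from Theorems \ref{th-upper} and \ref{th-lower}.

In (ii) we have $N_k\le Cr_k^{-\alpha}$, and \eqref{simple} gives
$$
\omega_\nu(\e)\le\e+C\e\sum_{r_k\ge\e^{2/\alpha}}r_k^{1-3\alpha/4}
+C\e^{1/2}\sum_{r_k<\e^{2/\alpha}}r_k^{1-\alpha/2}.
$$
Summing the geometric series gives the stated orders. If
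$N_k\asymp2^{\alpha k}$, the first two terms of \eqref{omega} already have
these orders.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-odd}]
Since $\sum_kr_kN_k=\infty$, we can split $\N_0$ into finite sets
$B_1,B_2,\dots$ with $\lambda_i:=\sum_{k\in B_i}r_kN_k\ge4^i$. Let
$\zeta_i=\min_{k\in B_i}r_k$. On $\ell^2(\N)$, with basis $\{e_i\}$, take
$a=0$, $b=0$, $f=0$ and
$$
c(z)=r_ke_i\quad(z\in Z_k,\ k\in B_i),\qquad
h(x)=\sum_{i\ge1}2^{-i}\dist(x_i+\lambda_i,\zeta_i\ZZ).
$$
Conditions (S1)--(S2) hold. If $X(t)=0$, the $i$-th coordinate of $X(2)$ lies
in $\zeta_i\ZZ-\lambda_i(2-t)$. Therefore
$$
V_\nu(1-\e,0)=\sum_{i\ge1}2^{-i}\dist(\lambda_i\e,\zeta_i\ZZ).
$$
This vanishes at $\e=0$. For each $i$, it is at least $2^i\e$ for all
sufficiently small $\e>0$.
\end{proof}

\section{An illustrative example with scalar noise}\label{sec-example}

We now prove Theorem \ref{th-scalar}. When a scalar noise enters linearly,
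jumps of different sizes can no longer be sent to different coordinates. We use
widely separated jump sizes instead, and detect the jumps of a given size by
parity.

\begin{proof}[Proof of Theorem \ref{th-scalar}]
We proceed in three steps.

{\bf Step 1}. We define the noise and the system. Given integers
$k_1<k_2<\cdots$ with $k_i\ge i^2$, put
$$
\rho_i=2^{-k_i},\quad M_i=\rho_i^{-\alpha},\quad d_i=\rho_iM_i^{1/4},\quad
\e_i=M_i^{-1/2},\quad\sigma_i^2=\sum_{l>i}\rho_l^{2-\alpha}.
$$
Note that $d_i=\e_i^{2/\alpha-1/2}$. Since
$\sigma_i^2\le C\rho_{i+1}^{2-\alpha}$, with $C$ depending only on $\alpha$, we
can choose the $k_i$ inductively so that $40\sigma_i\le d_i$ for every $i$.

Let $\nu$ give mass $M_i/2$ to each of the points $\pm\rho_i$. Then
$\nu(|z|>r)\le Cr^{-\alpha}$. Let $L$ be the symmetric pure jump L\'evy process
with L\'evy measure $\nu$.

Put $p_i=\lceil5M_i\rceil$, and identify $\ell^2$ with the Hilbert sum
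$\bigoplus_{i\ge1}\R^{p_i}$. Writing $e_1,e_2,\dots$ for the standard basis
vectors of each summand, let
$$
U=\big\{(2^{-i}v_i)_{i\ge1}:v_i\in\{0,e_1,\dots,e_{p_i}\}\big\}.
$$
This set is compact. For the system $dX=u\,dL$ started at zero, the $i$-th
component of the state is $2^{-i}Y_i$, where $Y_i=\int v_i\,dL$.

{\bf Step 2}. We define the cost. For $y\in\rho_i\ZZ^{p_i}$, let $o_i(y)$ be
the number of coordinates of $y$ which are odd multiples of $\rho_i$. Then
$\rho_i^2|o_i(y)-o_i(y')|\le|y-y'|^2$ on this lattice. Put
$$
\phi_i(m)=d_i\,g\Big(\frac{m-M_i}{\sqrt{M_i}}\Big),\qquad
h_i(y)=-\phi_i(o_i(y)).
$$
On the lattice,
$$
|h_i(y)-h_i(y')|\le\min\big\{8d_i,|y-y'|^2/d_i\big\}\le3|y-y'|.
$$
Extend $h_i$ to a $3$-Lipschitz function on $\R^{p_i}$, and set
$$
h(x)=\sum_{i\ge1}4^{-i}h_i(2^ix_i),\qquad x=(x_i)_i\in\ell^2.
$$
As $|h_i(0)|\le4$, the function $h$ is well defined and Lipschitz. Conditions
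(S1)--(S3) hold. By Theorem \ref{th-upper} and Corollary \ref{cor}(ii),
$V_\nu(\cdot,0)$ is H\"older continuous near $t=1$ with exponent
$2/\alpha-1/2$.

{\bf Step 3}. We prove the lower bound. The problem is autonomous, so
$V_\nu(2-s,0)$ is the optimal cost on the interval $[0,s]$. Fix $i$ and
$s\le2$. Let $n(s)$ count the jumps of $L$ of modulus $\rho_i$ up to time $s$.

Write $Y_i(s)=Y'+Y''$, where $Y'$ collects the jumps of modulus at least
$\rho_i$. Then $Y'\in\rho_i\ZZ^{p_i}$ and $\E|Y''|^2\le2\sigma_i^2$. The jumps
of modulus greater than $\rho_i$ are even multiples of $\rho_i$. Hence
$o_i(Y')\le n(s)$, and every control satisfies
\begin{equation}\label{any}
\E h_i(Y_i(s))\ge-\E\phi_i(n(s))-5\sigma_i.
\end{equation}
Consider the predictable process
\begin{equation}\label{honest}
v_i(r)=e_{1+n(r-)}\ \text{ if }n(r-)<p_i,\qquad v_i(r)=0\ \text{ otherwise}.
\end{equation}
It gives $o_i(Y')=\min\{n(s),p_i\}$. Since $\phi_i$ is constant on
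$[p_i,\infty)$, this choice satisfies
\begin{equation}\label{good}
\E h_i(Y_i(s))\le-\E\phi_i(n(s))+5\sigma_i.
\end{equation}
Lemma \ref{lm-block}, with $J=\{k_i\}$ and $w=d_i$, shows that
\begin{equation}\label{gain}
\E\phi_i(n(1+\e_i))-\E\phi_i(n(1))\ge d_i/2.
\end{equation}

Now take any admissible control on $[0,1]$, and prolong the noise to
$[0,1+\e_i]$ by independent increments. For $l\ne i$, keep $v_l$ on $[0,1]$ and
set it equal to zero afterwards. Replace $v_i$ by \eqref{honest} on the whole
interval. Only the $i$-th term of the cost changes. By \eqref{any},
\eqref{good} and \eqref{gain}, the cost decreases by at least
$4^{-i}(d_i/2-10\sigma_i)\ge4^{-i-1}d_i$. Taking the infimum over the original
control, we obtain
$$
V_\nu(1,0)-V_\nu(1-\e_i,0)\ge4^{-i-1}\e_i^{2/\alpha-1/2}.
$$
Since $\e_i\le2^{-\alpha i^2/2}$, we have $4^{-i}\e_i^{-\beta}\to\infty$ for
every $\beta>0$. This excludes all exponents larger than $2/\alpha-1/2$.
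\end{proof}

\end{document}
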